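# Latency Limits of NOMA Sample Collection for Semi-Federated Learning in Massive IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-federated learning (SemiFL), each small base station gathers raw samples by non-orthogonal multiple access (NOMA) before it trains. The existing design uses one power vector and decodes the sensors in order of channel gain. We determine how much latency a better collection scheme can save, assuming a single-antenna Gaussian uplink, per-sensor power caps and Shannon rates. With $N$ sensors and arbitrary loads, the worst-case ratio of the existing design to the capacity limit is $(1+o(1))\ln N/\ln\ln N$, even with optimal powers. Changing only the decoding order lowers this ratio to exactly $\max_{y>0}\ln(1+ye^y)/y\approx1.381$. Our main result concerns $m$ time slots, with one codeword per sensor in each slot. Over all numbers of sensors, channels and loads, the worst-case relative excess latency is $\Theta(1/(m\ln m))$, with an asymptotic constant between $1/4$ and $1$. The upper bound is an existence result. For bounded total signal-to-noise ratio, we also give a sorting algorithm whose excess decays exponentially in $m$.

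## I. Introduction

Low-cost sensors in Internet of Things (IoT) networks can acquire data but often cannot train a model. Ren *et al.* [1] therefore proposed SemiFL, in which small base stations (SBSs) collect samples by NOMA, train pruned models and aggregate gradients over the air. They minimized latency under a convergence constraint. Their optimization includes the sensor powers, but successive interference cancellation (SIC) always proceeds from the strongest channel to the weakest.

The limit for sample collection is set by the capacity region of the Gaussian multiple-access channel, which is a polymatroid [2]. By Carathéodory's theorem, time sharing among $N$ decoding orders reaches any point of this region. Maddah-Ali *et al.* [3] gave an algorithm for the time-sharing coefficients, and Yeh and Gallager [4] reduced the number of single-user codes needed. Rimoldi and Urbanke [5] avoided time sharing by letting each user superpose up to two codewords, which requires a richer transmitter than that of [1].

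Simpler schemes have mostly been optimized instance by instance. Yang *et al.* [6] solved the proportional-rate problem for both the capacity region and gain-ordered NOMA, and measured the gap by simulation. Zhang *et al.* [7] optimized a single decoding order. The algorithms in [8], [9] add time sharing when one order does not suffice. Approximate Carathéodory theorems [10] use few vertices, but they give additive norm errors of order $m^{-1/2}$, whereas latency requires a relative guarantee for every sensor.

Table I compares these results with ours. To our knowledge, the worst-case ratios in its last three rows were not previously determined.

**Table I. Literature Comparison**

| | Codewords per sensor and slot | Slots | Latency relative to the limit |
|---|---|---|---|
| [2], [3] | 1 | up to $N$ | $1$ |
| [5] | up to 2 | 1 | $1$ |
| [1], [6], gain order | 1 | 1 | no worst-case bound |
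| This paper, gain order | 1 | 1 | $(1+o(1))\ln N/\ln\ln N$ |
| This paper, best order | 1 | 1 | $\approx1.381$ |
| This paper, $m$ slots | 1 | $m$ | $1+\Theta(1/(m\ln m))$ |

### A. Motivations and Challenges

In a massive network, the number of slots should not grow with the number of sensors. Bounding the resulting loss raises three difficulties.

- The slowest sensor determines the latency, so a good sum rate is not enough.
- Rates jump when the decoding order changes, and the region reachable with $m$ slots need not be convex.
- Lowering a sensor's power helps the sensors decoded before it but wastes capacity. This waste must be controlled at all signal-to-noise ratio (SNR) scales at once.

### B. Contributions and Organization

In the model of Section II, our contributions are as follows.

1. We find the asymptotic worst-case loss of gain-ordered collection and the exact worst-case loss of the best single order.
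2. We show that the worst-case relative loss with $m$ slots is $\Theta(1/(m\ln m))$. Thus $\Theta(1/(\epsilon\ln(1/\epsilon)))$ slots are necessary and sufficient to guarantee a factor $1+\epsilon$ for networks of every size.
3. We show that these ratios are also the worst-case gains in total SemiFL latency from redesigning the collection stage.
4. We give an explicit $m$-slot schedule with relative loss at most $0.39\,e^{-(m-1)/(2+s)}$, where $s$ is the total SNR.

Section II gives the model, and Section III states the latency limits. Section IV presents the algorithm. Section V evaluates the bounds, and Section VI concludes.

## II. System Model

As in [1], the SBSs use separate bands, channels are known, SIC is perfect and codes operate at Shannon rates. Sensors send independent messages without cooperation or feedback. Each SBS recovers all selected samples before training.

*1) Sample collection:* Consider one single-antenna SBS with bandwidth $B$ and selected sensors $\mathcal N=\{1,\dots,N\}$. Let $\gamma_k>0$ be the received SNR of sensor $k$ at full power. Its load $d_k>0$ is its number of bits multiplied by $\ln2/B$. We write $x(S)=\sum_{k\in S}x_k$, $s=\gamma(\mathcal N)$ and $f(x)=\ln(1+x)$. The capacity region is [2]

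$$\mathcal P(\gamma)=\{r\ge0:\ r(S)\le f(\gamma(S))\ \text{ for all }S\subseteq\mathcal N\}.\tag{1}$$

Hence the least collection time over all coding schemes is

$$T^*=\max_{S\ne\emptyset}\frac{d(S)}{f(\gamma(S))}.\tag{2}$$

*2) Slotted schedules:* A slot consists of a duration, a decoding order and received SNRs $p_k\in[0,\gamma_k]$. We say that $l$ is *below* $k$ if $l$ is decoded after $k$, and we denote the sensors below $k$ by $\mathcal B_k$. Sensor $k$ obtains the rate

$$v_k=f\!\left(\frac{p_k}{1+p(\mathcal B_k)}\right).\tag{3}$$

If $S$ occupies the bottom of the order, its rates telescope:

$$v(S)=f(p(S)).\tag{4}$$

Consequently, rates $v\ge0$ are feasible in a given order if and only if

$$p_k=(e^{v_k}-1)\,e^{v(\mathcal B_k)}\le\gamma_k\quad\text{for all }k.\tag{5}$$

In particular, lowering rates preserves feasibility.

A schedule with durations $\tau_j$ and rates $v_{kj}$ *delivers* $d$ if $\sum_j\tau_jv_{kj}\ge d_k$ for all $k$. Switching between slots takes no time. Let $T_m$ be the infimum of $\sum_j\tau_j$ over schedules that deliver $d$ with at most $m$ slots. Let $T_{\rm G}$ be the same quantity for one slot decoded in nonincreasing order of $\gamma_k$. This is the collection time in [1, (2)–(4)] with optimal powers. We study

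$$\kappa_N=\sup_{\text{at most }N\text{ sensors}}\frac{T_{\rm G}}{T^*},\qquad c_m=\sup_{N,\gamma,d}\frac{T_m}{T^*}.\tag{6}$$

All these times are monotone and homogeneous in $d$, and hence continuous for $d>0$. In the appendices we normalize $T^*=1$, so that $d\in\mathcal P(\gamma)$.

*3) SemiFL latency:* The length of a round is the maximum, over SBSs, of collection time plus training time, plus a common aggregation time. Problems (22) and (23) of [1] minimize the long-term and single-round latency, respectively.

## III. Latency Analysis

### A. Collection in One Slot

**Theorem 1.** *(a) For $N\ge2$,*

$$\kappa_N^{\kappa_N}\le N\qquad\text{and}\qquad\Big(\frac{\kappa_N}{\ln2}\Big)^{\kappa_N}\ge\frac{N+1}{2}.\tag{7}$$

*Hence $\kappa_N=(1+o(1))\ln N/\ln\ln N$.*

*(b) With a free decoding order,*

$$c_1=\max_{y>0}\frac{\ln(1+ye^y)}{y}\approx1.381.\tag{8}$$

*Decoding in nondecreasing order of $d_k/\gamma_k$ always achieves time $c_1T^*$.*

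*Proof:* See Appendix A. ∎

For equal loads, the order in part (b) is the gain order. The unbounded loss in part (a) therefore requires unequal loads, which the model of [1] allows.

### B. Collection in $m$ Slots

**Theorem 2.** *For every $m\ge2$, $c_m\le m/(m-1)$. As $m\to\infty$,*

$$\frac{1/4-o(1)}{m\ln m}\ \le\ c_m-1\ \le\ \frac{1+o(1)}{m\ln m}.\tag{9}$$

*The lower bound holds already for $\lceil m^2\ln m\rceil$ sensors with equal loads and $\gamma_k=1$.*

*Proof:* See Appendix C. ∎

The lower bound arises at the bottom of each slot. A sensor placed there finishes its load with very little power, so most of its power goes unused. For the upper bound, we construct a continuous family of schedules in which each sensor withholds power in at most one slot. A fixed-point argument then finds a member that serves all sensors. The logarithmic gain comes from choosing the slot lengths adaptively and from serving a low-SNR group with the algorithm of Section IV.

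### C. Consequence for SemiFL

**Corollary 1.** *Consider a feasible instance of problem (22) or (23) of [1] with at most $N$ sensors per SBS. Let $V_{\rm G}$ be its optimal value. Let $V_m$ and $V^*$ be the optimal values when each collection time is replaced by $T_m$ and $T^*$, respectively. Then*

$$V^*\le V_{\rm G}\le\kappa_NV^*,\qquad V^*\le V_m\le c_mV^*.$$

*The factor $\kappa_N$ is best possible, and so is $c_m$ when $N$ is unrestricted.*

*Proof:* Fix the sensor selection, pruning rates and SBS powers. These determine the convergence and distortion constraints and the nonnegative training and aggregation times. Multiplying each collection time by at most $c\ge1$ multiplies each round's latency by at most $c$. This proves the inequalities.

For sharpness, take one SBS whose sample quota forces all sensors to be selected, and make the other constraints loose. Choose the SNRs and the proportions of the sample counts to approach the supremum in (6). As the number of bits per sample grows, collection dominates the latency. ∎

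## IV. Proposed Solution

We now give an explicit schedule. Each slot sorts the sensors by remaining load per unit SNR, which is a normalized form of the longest-queue rule of Yeh and Cohen [11]. The next lemma shows that a sufficiently short slot of this kind wastes no time. Its low-SNR limit $\lambda=1/2$ parallels the factor-two bound for ranking by degree in [12].

**Lemma 1.** *Let $r\in\mathcal P(\gamma)$ and $\lambda=1/(2+s)$. Let $v$ be the full-power rate vector when the sensors are decoded in nondecreasing order of $r_k/\gamma_k$. Then $(r-\lambda v)_+\in(1-\lambda)\mathcal P(\gamma)$.*

*Proof:* See Appendix B. ∎

**Algorithm 1: Sorting with Geometric Slot Lengths**

1. Set $r=d$, $R=T^*$ and $\lambda=1/(2+s)$.
2. Repeat $m-1$ times:
   - Run a full-power slot of length $\lambda R$, decoding in nondecreasing order of $r_k/\gamma_k$. Let $v$ be its rate vector.
   - Set $r\leftarrow(r-\lambda Rv)_+$, and then $R\leftarrow(1-\lambda)R$.
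3. Deliver $r$ in one slot of length $c_1R$, using Theorem 1(b) and the powers (5).

**Theorem 3.** *For every instance with total SNR $s$ and every $m\ge1$, Algorithm 1 delivers $d$ in time*

$$\left[1+(c_1-1)\Big(1-\frac1{2+s}\Big)^{m-1}\right]T^*.\tag{10}$$

*Proof:* By Lemma 1, $r\in R\,\mathcal P(\gamma)$ throughout, so Step 3 is feasible. Step 2 ends with $R=(1-\lambda)^{m-1}T^*$ after time $T^*-R$. Adding $c_1R$ gives (10). ∎

*Complexity:* Each slot needs one sort, and so does the computation of $T^*$ (Appendix B). The total cost is $\mathcal O(mN\log N)$ real operations.

## V. Numerical Results

Table II evaluates the bounds on $\kappa_N$, rounded outward. The lower values solve (A-1) with equality, and the upper values solve $c^c=N$. They are worst-case bounds and do not describe typical channels.

**Table II. Worst-Case Loss of the Gain Order**

| $N$ | 3 | 10 | 100 | 1000 |
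|---|---|---|---|---|
| Lower bound | 1.44 | 1.97 | 2.95 | 3.83 |
| Upper bound | 1.83 | 2.51 | 3.60 | 4.56 |

With only three sensors, the gain order can lose more than the order of Theorem 1(b) loses in any network. The simulations of [1] use equal loads. In that setting, no collection scheme improves the optimal latency by more than the factor $c_1$.

## VI. Conclusions and Future Work

We determined how far the SemiFL latency of [1] can be reduced by redesigning sample collection. The worst-case gain is asymptotically $\ln N/\ln\ln N$. After one sort, the remaining gain is at most about $1.381$. With $m$ optimized slots, it is $1+\Theta(1/(m\ln m))$ in the worst case.

The constants in (9) differ by a factor of four, and we have not closed this gap. The upper bounds of Theorem 2 do not come with an efficient algorithm. Finite blocklength and imperfect cancellation are also left for future work.

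## Appendix A: Proof of Theorem 1

*Part (a).* Let $c\ge1$ solve $c^c=N$, and use the rates $d/c$ in the gain order. Every sensor below $k$ has SNR at most $\gamma_k$. Hence $d_k\le f(\gamma_k)$ and $d_k+d(\mathcal B_k)\le f(N\gamma_k)$. By (5),

$$\begin{aligned}p_k&=(1-e^{-d_k/c})\,e^{(d_k+d(\mathcal B_k))/c}\\&\le\big((1+\gamma_k)^{1/c}-1\big)\Big(\frac{1+N\gamma_k}{1+\gamma_k}\Big)^{1/c}\le\frac{\gamma_k}{c}N^{1/c}=\gamma_k.\end{aligned}$$

Thus $\kappa_N\le c$.

For the converse, take $\gamma_1=1+\epsilon$ and $d_1=\ln2$. For $k\ge2$, take $\gamma_k=1$ and $d_k=\frac1{N-1}\ln\frac{N+1}2$. By concavity, any $j$ of the latter sensors have total load at most $\ln\frac{j+2}2\le f(j)$. Together with sensor 1, their load is at most $f(j+1)$. Therefore $T^*\le1$, and the duration $\kappa_N$ is feasible in the gain order.

Sensor 1 is decoded first. Applying (5) to it and letting $\epsilon\to0$ gives

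$$\big(2^{1/\kappa_N}-1\big)\Big(\frac{N+1}2\Big)^{1/\kappa_N}\le1.\tag{A-1}$$

Since $2^w-1\ge w\ln2$, this proves (7).

*Part (b).* We use the following lemma, which allows zero loads.

**Lemma 2.** *Let $r\ge0$, and let $U\neq\emptyset$ satisfy $r(U)e^{r(U)}\le\gamma(U)$. If $k$ minimizes $r_k/\gamma_k$ over $U$, then*

$$(e^{r_k}-1)\,e^{r(U)-r_k}\le\gamma_k.\tag{A-2}$$

*Proof:* We have $r_k/\gamma_k\le r(U)/\gamma(U)\le e^{-r(U)}$ and $1-e^{-r_k}\le r_k$. ∎

Let $c$ be the maximum in (8). It exists because the ratio exceeds 1 and tends to 1 at both ends. Put $r=d/c$. For every nonempty $U$, the number $y=r(U)$ satisfies $f(ye^y)\le cy\le f(\gamma(U))$. Lemma 2 therefore applies to every set $\{k\}\cup\mathcal B_k$ in the stated order, and (A-2) is condition (5).

For sharpness, fix $y>0$ and let $s=ye^y$. Take $\gamma_k=s/N$ and $d_k=f(s)/N$, so that $T^*=1$ by concavity. In a slot of length $f(s)/z$, the sensor decoded first requires $N(1-e^{-z/N})e^z\le s$. For each $z>y$, this fails when $N$ is large. Hence $c_1\ge f(ye^y)/y$. ∎

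## Appendix B: Proof of Lemma 1

Number the sensors from the bottom, so that $r_k/\gamma_k$ is nonincreasing. Let $x_k=\gamma_1+\dots+\gamma_k$, and let $q$ be the step function equal to $r_k/\gamma_k$ on $(x_{k-1},x_k]$. Then

$$\int_0^xq\le f(x),\qquad0\le x\le s.\tag{B-1}$$

This holds at each $x_k$ by (1), and between them by concavity. Since $r(S)\le\int_0^{\gamma(S)}q$ for every $S$, the prefix constraints imply all of (1). In particular, a prefix attains the maximum in (2).

Fix $S$, and let $\chi$ be the indicator of the union of its intervals. Then $r(S)=\int\chi q$ and $v(S)=\int\chi f'$. Put $H(x)=\int_0^x\chi$, and let $\hat H$ be its least concave majorant on $[0,s]$.

If $w\ge0$ is a nonincreasing step function and $\int_0^x\varphi\le\int_0^x\psi$ for all $x$, then summation by parts gives $\int w\varphi\le\int w\psi$. We apply this first with $w=q$ and $H\le\hat H$, and then with $w=\hat H'$ and (B-1):

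$$r(S)\le\int_0^s\hat H'q\le\int_0^s\hat H'f'.\tag{B-2}$$

Consider a maximal linear piece $[a,b]$ of $\hat H$. It agrees with $H$ at both ends and has slope $\alpha\in[0,1]$. Put $z=(b-a)/(1+a)\le s$. Then

$$\begin{aligned}\int_a^b\hat H'f'&=\alpha f(z),\\ \int_a^b\chi f'&\ge f(z)-f((1-\alpha)z),\\ f(H(b))-f(H(a))&\ge f(\alpha z).\end{aligned}\tag{B-3}$$

The second line follows by moving the mass $\alpha(b-a)$ of $\chi$ to the right end of the piece. The third uses $H(a)\le a$.

Now define

$$G(\alpha)=f(\alpha z)-\alpha f(z)=\int_0^z\frac{\alpha(1-\alpha)\,y}{(1+y)(1+\alpha y)}\,dy.$$

Comparing integrands gives $G(1-\alpha)\le(1+z)G(\alpha)$. Since $(1-\lambda)/\lambda=1+s$, we obtain $\lambda G(1-\alpha)\le(1-\lambda)G(\alpha)$. Equivalently,

$$\alpha f(z)\le\lambda\big[f(z)-f((1-\alpha)z)\big]+(1-\lambda)f(\alpha z).$$

Summing over the pieces and using (B-2) and (B-3) yields

$$r(S)-\lambda v(S)\le(1-\lambda)f(\gamma(S)).$$

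Applying this inequality to $\{k\in S:r_k>\lambda v_k\}$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

### 1) The lower bound

Let $m\ge3$, $N=\lceil m^2\ln m\rceil$, $x=f(N)$ and $a=\ln m\le x/2$. Take $\gamma_k=1$ and $d_k=x/N$, so that $T^*=1$. Consider a schedule with at most $m$ slots that delivers $d$ in time $T\ge1$. We may assume $T\le2$ and that all $\tau_j>0$.

Lower the rates until every sensor delivers exactly its load. Then $v_{kj}\le x/(N\tau_j)$, and the sum rates $y_j$ of the slots satisfy $\sum_j\tau_jy_j=x$. We claim that

$$e^{y_j}\le e^a+1+N(1-a\tau_j/x).\tag{C-1}$$

The last term is nonnegative, so the claim is clear if $y_j\le a$. Otherwise, let $S$ be the smallest bottom set whose sum rate in slot $j$ exceeds $a$. The bound on individual rates gives $|S|\ge aN\tau_j/x$. By minimality and (4), the noise and the power of $S$ add up to at most $e^a+1$. The other sensors contribute at most $N-|S|$, which proves (C-1).

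Dividing by $e^x=N+1$ and taking logarithms gives

$$y_j\le x+\frac{m+1}N-\frac{a\tau_j}x.$$

Multiply by $\tau_j$, sum over $j$, and use $\sum_j\tau_j^2\ge T^2/m\ge1/m$. The result is

$$T-1\ge\frac{\ln m}{mx^2}-\frac{2(m+1)}{Nx}.$$

Since $x=(2+o(1))\ln m$, the right side is $(1/4-o(1))/(m\ln m)$.

### 2) A continuous family of schedules

Fix $n\ge2$ slots, indexed by $j\in\{0,\dots,n-1\}$. Each point $t$ of the simplex $\Delta=\{t\in\mathbb R_+^N:\sum_kt_k=nN^2\}$ defines powers and orders as follows.

- In slot $j=\lfloor t_k\rfloor\bmod n$, sensor $k$ uses $p_{kj}=\gamma_k\,|1-2(t_k-\lfloor t_k\rfloor)|$. In all other slots it uses $p_{kj}=\gamma_k$.
- Its *depth* in slot $j$ is the number of integers $i\ge0$ with $i\equiv j\pmod n$ and $i+\frac12\le t_k$. Sensors of greater depth are placed lower, and ties are broken by index.

The powers are continuous in $t$. A sensor's depth in a slot changes only where its power in that slot is zero.

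It follows that every rate $v_{kj}(t)$ is continuous. At a point with $p_{kj}=0$, this is implied by $0\le v_{kj}\le p_{kj}$. At any other point, the depth of $k$ is locally constant. Each other sensor then has either locally constant depth or power tending to zero, so the interference at $k$ is continuous.

Let $D_j(S)=\sum_{k\in S}(\gamma_k-p_{kj})$ be the power that $S$ withholds in slot $j$. Both $D_j(S)$ and $\gamma(S)-D_j(S)$ are nondecreasing in $S$. Each sensor withholds power in at most one slot, so

$$\sum\nolimits_jD_j(S)\le\gamma(S).\tag{C-2}$$

Call a nonempty set $S$ *separated at $t$* if $t_k\ge t_l+n$ for all $k\in S$ and $l\notin S$. Separated sets have three properties.

1. Each occupies the bottom of every slot. Indeed, $(t_l,t_k]$ contains a point $i+\frac12$ with $i$ in any prescribed residue class modulo $n$.
2. They form a chain under inclusion, since two incomparable sets would give both $t_k>t_l$ and $t_l>t_k$.
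3. One of them lies in the support of $t$. If the support is $\mathcal N$, take $\mathcal N$. Otherwise the coordinates range from $0$ to at least $nN$, so two consecutive values differ by at least $n$. Take the sensors whose values exceed this gap.

**Lemma 3.** *Let $r\ge0$. Suppose that for every $t\in\Delta$ there is a probability vector $\tau$ with*

$$\sum\nolimits_j\tau_j\,f\big(\gamma(S)-D_j(S)\big)>r(S)\quad\text{for all }S\text{ separated at }t.\tag{C-3}$$

*Then an $n$-slot schedule delivers $r$ in unit time.*

*Proof:* A vector $\tau$ that works at $t$ also works near $t$. This is because the inequalities are strict, and a set that is not separated at $t$ is not separated nearby. The inequalities are linear in $\tau$, so a partition of unity gives a continuous choice $\tau(t)$ satisfying (C-3).

The sets $C_k=\{t\in\Delta:\sum_j\tau_j(t)v_{kj}(t)\ge r_k\}$ are closed. Given $t$, choose a separated set $S$ in its support. By property 1 and (4), the left side of (C-3) is the total amount delivered by $S$. Hence $t\in C_k$ for some $k$ with $t_k>0$.

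The Knaster–Kuratowski–Mazurkiewicz lemma [13] states that closed subsets $C_1,\dots,C_N$ of a simplex with this covering property have a common point. The schedule at that point delivers $r$. ∎

Take $n=m$ and $\tau_j=1/m$. Concavity gives $f(\sigma-D)\ge(1-D/\sigma)f(\sigma)$ for $0\le D\le\sigma$. By (C-2), the left side of (C-3) is therefore at least $(1-1/m)f(\gamma(S))$. Lemma 3 applies to $r=\beta d$ for every $\beta<1-1/m$, which proves $c_m\le m/(m-1)$.

### 3) Adaptive slot lengths

Equal slots can lose a fraction $1/n$ of the rate when all sensors withhold power in the same slot. By giving such slots length zero, we lose essentially only a fraction $1/n$ of the power.

**Lemma 4.** *There are sequences $\theta_n=1-(1+o(1))/n$ and $\epsilon_n=(3+o(1))n^{-5/4}$ with the following property for all $n$ above an absolute constant. If $f(s)\le n^3$ and $r\in\mathcal P(\theta_n\gamma)$, then an $n$-slot schedule delivers $r$ in time $1/(1-\epsilon_n)$.*

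*Proof:* Let $n\ge16$ and $\eta=n^{-1/4}$, and fix $t\in\Delta$. For a separated set $S$, write

$$\sigma=\gamma(S),\qquad x=f(\sigma),\qquad z_j=\frac{D_j(S)}{1+\sigma},$$

$$\ell_j=x-f(\sigma-D_j(S))=-\ln(1-z_j).$$

By (C-2), $\sum_jz_j\le\sigma/(1+\sigma)\le\min\{1,x\}$. Discard slot $j$ if some separated set satisfies one of the following:

- (i) $x\le\sqrt n$ and $z_j>\eta$;
- (ii) $x>\sqrt n$ and $\ell_j>\eta x$.

To count the slots of type (i), group the separated sets by $i=\lfloor x\rfloor$. Let $S'$ be the largest set in a group. A slot discarded through this group has $D_j(S')>\eta e^i$, whereas $\sum_jD_j(S')<e^{i+1}$. Each group therefore discards at most $e/\eta$ slots, for a total of $\mathcal O(n^{3/4})$.

For type (ii), cover $(\sqrt n,n^3]$ by $\mathcal O(\eta^{-1}\ln n)$ intervals whose endpoints have ratio $1+\eta/2$. Group the sets with $x>\sqrt n$ by the interval containing $x$. Let $S'$ be the smallest set in a group, and mark its quantities by primes. If $j$ is discarded through a set $S$ of this group, then

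$$x'-\ell_j'\le x-\ell_j<(1-\eta)x\le(1-\eta/2)x'.$$

Thus $\ell'_j>\eta x'/2>1$, and so $z'_j>1/2$. At most one slot has this property, so each group discards at most one slot.

Consequently, the set $J$ of remaining slots has size at least $n'=n-Cn^{3/4}$ for an absolute constant $C$. We claim that every separated set satisfies

$$\sum_{j\in J}\ell_j\le\frac{\sigma}{1+\sigma}+2\eta x.\tag{C-4}$$

If $x\le\sqrt n$, then $\ell_j\le z_j/(1-\eta)\le(1+2\eta)z_j$ for $j\in J$, and (C-4) follows. If $x>\sqrt n$, at most one slot of $J$ has $z_j>1/2$, and it contributes at most $\eta x$. The other slots contribute at most $2\sum_jz_j\le2\le\eta x$.

Let $\tau$ be uniform on $J$, and set

$$\epsilon_n=\frac{3\eta}{n'},\qquad\theta_n=1-\frac1{(1-\epsilon_n)n'}.$$

For large $n$, (C-4) and the concavity of $f$ give

$$\begin{aligned}\sum\nolimits_j\tau_jf(\sigma-D_j(S))&\ge x-\frac1{n'}\Big(\frac\sigma{1+\sigma}+2\eta x\Big)\\&>(1-\epsilon_n)\Big(x-(1-\theta_n)\frac\sigma{1+\sigma}\Big)\\&\ge(1-\epsilon_n)f(\theta_n\sigma)\ \ge\ (1-\epsilon_n)\,r(S).\end{aligned}$$

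By Lemma 3, $(1-\epsilon_n)r$ can be delivered in unit time. Rescaling the durations proves the lemma. ∎

### 4) The upper bound in (9)

Let $m$ be large, and put

$$n_1=\Big\lceil\frac m{\ln m}\Big\rceil,\qquad n=m-n_1,\qquad s_0=\frac m{\ln^3m},\qquad\theta=\theta_n,$$

$$\delta=\frac{\ln(1/\theta)}{f(s_0)}=\frac{1+o(1)}{m\ln m},\qquad T=\frac1{1-\epsilon_n},\qquad r=(1-\delta)d.$$

We construct an $m$-slot schedule that delivers $r$ in time $T$. This gives $c_m\le T/(1-\delta)$, which suffices because $\epsilon_n=o(\delta)$. Every requirement that $m$ be large is independent of the instance.

*Step 1: Removing very high SNRs.* Start with $U=\mathcal N$, and suppose that $x=f(\gamma(U))>n^3$. For large $m$ we have $xe^{-\delta x}\le2/(\delta^2x)\le1/2$. Therefore

$$r(U)e^{r(U)}\le xe^{(1-\delta)x}\le e^x/2\le\gamma(U),$$

and Lemma 2 provides a sensor $k\in U$ satisfying (A-2).

Any schedule of duration $T$ for $U\setminus\{k\}$ extends to $U$ without new slots. To see this, lower its rates so that its sum rates satisfy $\sum_j\tau_jy_j=r(U)-r_k$. Place $k$ on top of every slot at full power, which leaves the other rates unchanged. The function $y\mapsto f(\gamma_ke^{-y})$ is convex and decreasing, and $T\ge1$. Sensor $k$ therefore delivers

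$$\sum\nolimits_j\tau_jf(\gamma_ke^{-y_j})\ge Tf\big(\gamma_ke^{-(r(U)-r_k)/T}\big)\ge f\big(\gamma_ke^{-(r(U)-r_k)}\big)\ge r_k.$$

By removing such sensors one at a time, we may assume that $f(\gamma(U))\le n^3$.

*Step 2: Splitting the remaining sensors.* Choose an inclusion-maximal set $L\subseteq U$ with $r(L)\ge f(\theta\gamma(L))$. One exists because the empty set satisfies this inequality. Then

$$(1-\delta)f(\gamma(L))\ge f(\theta\gamma(L))\ge f(\gamma(L))-\ln(1/\theta),$$

so $\gamma(L)\le s_0$.

Put $u=e^{r(L)}\ge1+\theta\gamma(L)$. By maximality, every nonempty $S\subseteq U\setminus L$ satisfies

$$r(S)<f\big(\theta\gamma(L)+\theta\gamma(S)\big)-\ln u\le f\big(\theta\gamma(S)/u\big).$$

Apply Lemma 4 to $U\setminus L$ with the SNRs $\gamma_k/u$, and multiply the resulting powers by $u$. This gives $n$ slots of total duration $T$. They serve $U\setminus L$ as long as the noise plus the interference from $L$ never exceeds $u$.

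*Step 3: Serving $L$ within this budget.* Suppose that $L\ne\emptyset$. We use a standard contra-polymatroid argument [2]. Minimize $\hat p(L)$ subject to $\hat p\le\gamma$ and

$$\hat p(S)\ge e^{r(S)}-1\quad\text{for all }S\subseteq L.$$

The vector $\gamma$ is feasible. At a minimizer, each sensor belongs to a set whose constraint is tight, since otherwise its power could be reduced. The function $S\mapsto e^{r(S)}-1$ is supermodular, so a union of tight sets is tight. Hence $1+\hat p(L)=u$, and the restriction of $r$ to $L$ lies in $\mathcal P(\hat p)$.

Apply Theorem 3 to $L$ with the power caps $\hat p$, whose sum is at most $s_0$. It serves $L$ with $n_1$ slots in time at most

$$1+e^{-(n_1-1)/(2+s_0)}=1+e^{-(1+o(1))\ln^2m}\le T.$$

Stretch this schedule to duration $T$.

*Step 4: Combining the schedules.* Run both schedules simultaneously, always decoding $U\setminus L$ before $L$. If one group is empty, omit its schedule. The sensors in $L$ see no additional interference. The others see noise plus interference from $L$ of at most $1+\hat p(L)=u$. The common refinement of the two partitions of $[0,T]$ has at most $n+n_1=m$ intervals. Thus $r$ is delivered with at most $m$ slots in time $T$. ∎
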